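# Baseline-Free Learning of Conditional Distributional Treatment Effects: A Complete Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

In a randomized experiment, the conditional average treatment effect (CATE) can be learned at a rate set by its own complexity, however irregular the baseline outcomes are. The general-purpose learner for conditional distributional treatment effects (CDTEs) instead pays the square of the error in the estimated baselines. We determine exactly when this cost can be avoided. Call a statistic with values in $\mathbb R^k$ a *generalized cumulant* if its exponential is an expectation under some commutative and associative product on $\mathbb R^k$. The CDTE of such a statistic can be learned at the oracle rate over any function class, with no knowledge of the baselines. It also admits doubly robust learning and root-$n$ inference. For every other Lipschitz, nondegenerate statistic, every learner has error of order at least $\epsilon^2$. This holds even if treatment is randomized, the effect is constant, the sample is arbitrarily large, and all conditional distributions are known to within $\epsilon$. The first class includes vectors of cumulants, entropic risk, and the pair of log tail probability and tail mean. Quantiles and all continuous, law-invariant coherent risk measures other than the mean belong to the second, and no finite list of auxiliary effects frees them from the baselines.

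## 1 INTRODUCTION

Treatment effects are often simpler than the outcomes they act on. For the CATE, this simplicity can be exploited in full. When the propensity score is known, regressing a doubly robust pseudo-outcome on covariates attains the *oracle rate*, the rate of a regression on direct noisy measurements of the effect. The baseline may be arbitrary (Kennedy, 2023).

Kallus and Oprescu (2023) pursued the same goal for distributional effects. They defined a CDTE as the difference between arms in a statistic of the conditional outcome distribution, and built pseudo-outcomes for quantiles, super-quantiles, $f$-risks and other solutions of moment equations. Their error bound contains products of two outcome-side nuisance errors, such as the squared error of a conditional quantile. These terms survive randomization. The guarantee is therefore void when the baselines cannot be learned, and the accompanying inference requires learning them faster than $n^{-1/4}$. This raises a basic question: which distributional effects can be learned without learning the baselines?

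Linear statistics are not the whole answer. The effect on the variance cannot be learned this way by itself, but it can be learned jointly with the effect on the mean. If $\theta_1(X)$ and $\theta_2(X)$ are the mean and variance effects, then
$$\mathbb E[(Y(1)-\theta_1(X))^2-Y(0)^2\mid X]=\theta_2(X),$$
and no baseline function appears. We show that every example has the same explanation: the statistic is the logarithm of an expectation in a finite-dimensional commutative algebra. For these statistics we give a learner whose error has no squared baseline term. For all others, we prove that no algorithm can reduce that term by more than a constant factor. The characterization assumes no differentiability and no particular form of estimator. It yields sharp minimax rates, which show that the squared term of Kallus and Oprescu is necessary for quantiles and super-quantiles and removable for cumulants and entropic risk.

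## 2 PROBLEM SETUP

We observe $n$ independent copies of $(X,A,Y)$, with binary treatment $A$ and $Y=Y(A)$. Treatment is unconfounded given $X$. The propensity score $e^*(x)=\mathbb P(A=1\mid X=x)$ lies in $[c_1,1-c_1]$ for a fixed $c_1\in(0,1/4]$.

Let $F_{a,x}$ be the law of $Y(a)$ given $X=x$. These laws belong to a known convex set $\mathcal D$, dominated by a $\sigma$-finite measure, and we identify them with their densities. Their dependence on $x$ need only be measurable. Given a statistic $\kappa:\mathcal D\to\mathbb R^k$, the CDTE is
$$\theta^*(x)=\kappa(F_{1,x})-\kappa(F_{0,x}).$$

**Assumption 1 (Regularity).**

- *Lipschitz:* $|\kappa(F)-\kappa(G)|\lesssim\|F-G\|_1$ on $\mathcal D$.
- *Nondegenerate:* there are $F^\circ\in\mathcal D$, signed densities $v_1,\dots,v_k$ and $c_0>0$ such that $F^z=F^\circ+\sum_iz_iv_i\in\mathcal D$ and $|\kappa(F^z)-\kappa(F^{z'})|\ge c_0|z-z'|$ whenever $|z|,|z'|\le1$.

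The second condition asks that the $k$ coordinates vary freely near a single distribution. Our running example of $\mathcal D$ is $\mathcal D_B$, the Lebesgue densities on $[0,1]$ with values in $[1/B,B]$. We write $\mathcal D_\infty=\bigcup_B\mathcal D_B$.

**Notation.** The Euclidean norm is $|\cdot|$, the $L_2$ norm of a function of $X$ is $\|\cdot\|$, and the $L_1$ norm of a density is $\|\cdot\|_1$. Sample averages are written $\widehat{\mathbb E}_n$. Let $K$ be the closure of $\kappa(\mathcal D)$, which is compact and connected, and let $\Theta=K-K$. Put $e_1=e$ and $e_0=1-e$. Constants in $\lesssim$ and $\asymp$ never depend on $n$ or on the nuisance estimates. Coherent risk measures are increasing in the outcome. We call one *continuous* if it is weakly continuous on the distributions on $[0,1]$.

## 3 GENERALIZED CUMULANT TREATMENT EFFECTS

Equip $\mathbb R^k$ with a commutative, associative, bilinear product, and adjoin a unit to obtain the algebra $\mathbb A=\mathbb R\mathbf 1\oplus\mathbb R^k$. Define $\exp s=\mathbf 1+s+s^2/2!+\cdots$.

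**Definition 1 (Generalized Cumulants).** A statistic $\kappa$ is a *generalized cumulant* on $\mathcal D$ if, for some such product and some bounded function $u$ with values in $\mathbf 1+\mathbb R^k$,
$$\exp\kappa(F)=\mathbb E_F[u(Y)]\qquad\text{for all }F\in\mathcal D.$$

Writing $m_a(x)=\mathbb E[u(Y)\mid X=x,A=a]$, we then have
$$m_1(x)=\exp(\theta^*(x))\,m_0(x).\tag{1}$$
Thus each value of the effect imposes a linear restriction on the two outcome laws. The zero product gives $\exp s=\mathbf 1+s$ and recovers the CATE. The following examples, all with bounded outcomes, use other products.

### 3.1 Example 1: Conditional Cumulant Treatment Effects

Identify $s\in\mathbb R^k$ with the polynomial $\sum_{j=1}^ks_j\zeta^j/j!$, and multiply modulo $\zeta^{k+1}$. With $u(y)=\sum_{j=0}^k(y\zeta)^j/j!$, the statistic is the vector of the first $k$ cumulants.

### 3.2 Example 2: Conditional Entropic Risk Treatment Effects

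Take $k=1$ and the product $s\cdot t=\lambda st$. Then $\exp s-\mathbf 1=(e^{\lambda s}-1)/\lambda$, so the entropic risk $\lambda^{-1}\log\mathbb E_Fe^{\lambda Y}$ is a generalized cumulant.

### 3.3 Example 3: Effects on Tail Frequency and Severity

Take $k=2$ and the product $(s_1,s_2)(t_1,t_2)=(s_1t_1,\,s_1t_2+s_2t_1)$. Then $\exp s-\mathbf 1=(e^{s_1}-1,\,e^{s_1}s_2)$. For a threshold $y_0$ that is exceeded with probability bounded away from zero, it follows that
$$\kappa(F)=\big(\log\mathbb P_F(Y>y_0),\ \mathbb E_F[Y\mid Y>y_0]\big)$$
is a generalized cumulant. This pair describes the tail beyond a fixed outcome value. The quantile and super-quantile describe the tail beyond a fixed probability level, and Section 6 shows that they behave very differently.

## 4 RELATED LITERATURE

**Learning CATEs and CDTEs.** Oracle rates for the CATE are given by Kennedy (2023) and Foster and Syrgkanis (2023), and minimax rates under smoothness by Kennedy et al. (2024). Our starting point is Kallus and Oprescu (2023). Later work obtains double robustness for particular alternative estimands, including the quantile comparator (Givens et al., 2024) and kernel-based contrasts (Jain and Luedtke, 2026). We characterize the possibilities among all finite-dimensional CDTEs.

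**Collapsibility.** The closest precursor is Gail et al. (1984), who showed that linear and exponential regressions are special in that omitting covariates from a randomized trial leaves the treatment coefficient unchanged; see also Daniel et al. (2021). Doubly robust estimation for these two links is classical (Robins, 1994; Richardson et al., 2017). They form the case $k=1$ of Definition 1, and (1) is an algebra-valued multiplicative structural mean model. We do not assume that the statistic is a transformed mean, and new solutions appear once $k\ge2$. Differences of cumulants also arise in deconvolution when gains are independent of baseline outcomes (Heckman et al., 1997), an assumption we do not make.

**Structure-agnostic lower bounds.** We use the framework of Balakrishnan et al. (2023) and random partitions in the manner of Robins and Ritov (1997). Jin and Syrgkanis (2025) distinguish regimes with and without a squared nuisance term for linear functionals of generalized regressions. Their model does not restrict the conditional effect. Our hard instances must keep that effect exactly constant, and this changes the answer (Remark 2).

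**Characterizations of statistics.** Exponential means were characterized by Nagumo (1930). Mattner (1999) and Mu et al. (2024) characterize cumulants and mixtures of entropic risks through additivity over independent sums. Convex level sets are central to elicitation (Frongillo and Kash, 2021). The correspondence between commutative group actions with an open orbit and commutative algebras is known in geometry (Hassett and Tschinkel, 1999). We derive such an action from statistical learnability, and prove the version of the correspondence that we need.

## 5 PSEUDO-OUTCOMES FOR GENERALIZED CUMULANTS

Fix a generalized cumulant satisfying Assumption 1, and let $M=\exp K$. This compact convex set contains every $m_a(x)$. Let $\hat e(x)\in[c_1,1-c_1]$ and $\hat m_a(x)\in M$ be nuisance estimates, either fixed or fitted on separate data.

**Definition 2 (Pseudo-Outcomes).** For $a=0,1$, set
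$$U_a=\hat m_a(X)+\frac{\mathbb I[A=a]}{\hat e_a(X)}\big(u(Y)-\hat m_a(X)\big).$$

Then $\mathbb E[U_a\mid X]=m_a+b_a$, where $b_a=(1-e_a^*/\hat e_a)(\hat m_a-m_a)$. Hence
$$\|b_0\|+\|b_1\|\lesssim\mathcal E:=\sum_{a=0}^1\|(\hat e-e^*)(\hat m_a-m_a)\|.\tag{2}$$
In an experiment we take $\hat e=e^*$. Then $\mathcal E=0$ for any $\hat m_a$, including a constant.

### 5.1 The Learning Algorithm

By (1), candidate effects $s$ and $t$ make predictions for $m_1$ that differ by $(\exp s-\exp t)m_0$. Since $m_0$ is unknown, we compare them in a direction that works for every baseline. Let $w(s,t)$ be the point of smallest norm in the compact convex set $(\exp s-\exp t)M$. Our learner uses these directions in a tournament of the kind developed by Birgé (1983) and Baraud et al. (2017).

> **Algorithm 1.** *Input:* data, nuisance estimates, and a finite set $\mathcal G$ of functions with values in $\Theta$.
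>
> 1. For $f,g\in\mathcal G$, compute
> $$T(f,g)=\widehat{\mathbb E}_n\Big\langle w(f(X),g(X)),\ U_1-\tfrac12\big(\exp f(X)+\exp g(X)\big)U_0\Big\rangle.$$
> 2. Return $\hat\theta\in\arg\min_{f\in\mathcal G}\max_{g\in\mathcal G}T(g,f)$.

For an infinite class, we take a finite cover and move each value to a nearest point of $\Theta$. This at most doubles each candidate's distance from $\theta^*$.

### 5.2 Implementation by Blackbox Regression

For Example 1, $k$ ordinary regressions suffice. For $j=1,\dots,k$, regress
$$\psi_j=\big[\exp(-\hat\theta_{<j}(X))\,U_1-U_0\big]_j$$
on $X$ in a fresh fold to obtain $\hat\theta_j$. Here $\hat\theta_{<j}=(\hat\theta_1,\dots,\hat\theta_{j-1},0,\dots,0)$, and fitted values are kept bounded. The first regression is the DR-Learner of Kennedy (2023).

Up to the biases $b_a$, the conditional mean of $\psi_j$ is $[(\exp(\theta^*-\hat\theta_{<j})-\mathbf 1)m_0]_j$. This polynomial in $\hat\theta_{<j}$ equals $\theta_j^*$ when the earlier estimates are exact. Therefore
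$$\|\mathbb E[\psi_j\mid X]-\theta_j^*\|\lesssim\sum_{i<j}\|\hat\theta_i-\theta_i^*\|+\mathcal E.$$
In an experiment, each regression target is biased only by errors in earlier *effects*.

## 6 GUARANTEES FOR LEARNING

To define minimax risk, let $X$ be uniform on $[0,1]^d$. Fix any norm $\|\cdot\|_{\mathcal D}$ on the span of $\mathcal D$ that dominates $\|\cdot\|_1$. A learner receives the data and pilot estimates $\hat e(x)\in[c_1,1-c_1]$ and $\hat F_{a,x}\in\mathcal D$. Let
$$\mathfrak R_n(\mathcal F;\epsilon_e,\epsilon)=\inf_{\hat\theta}\ \sup\ \mathbb E\|\hat\theta-\theta^*\|,$$
where the supremum is over distributions and pilots such that
$$\theta^*\in\mathcal F,\qquad\mathbb E|\hat e(X)-e^*(X)|^4\le\epsilon_e^4,\qquad\max_a\mathbb E\|\hat F_{a,X}-F_{a,X}\|_{\mathcal D}^4\le\epsilon^4.$$
Thus $\epsilon_e=0$ describes an experiment, and $\epsilon=\infty$ means that nothing is known about the baselines. Let $\mathcal C$ be the class of constant functions with values in $\Theta$. With $N(\mathcal F,\delta)$ the $L_2$ covering number, the usual regression rate is
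$$r_n(\mathcal F)=\inf_{\delta>0}\Big\{\delta+\sqrt{\log(2N(\mathcal F,\delta))/n}\Big\}.$$

**Theorem 1 (Characterization).** *Under Assumption 1, the following are equivalent.*

1. *$\kappa$ is a generalized cumulant.*
2. *The effect is collapsible: $\{(F_0,F_1)\in\mathcal D^2:\kappa(F_1)-\kappa(F_0)=\theta\}$ is convex for every $\theta$.*
3. *$\mathfrak R_n(\mathcal F;0,\infty)\lesssim r_n(\mathcal F)$ for every class $\mathcal F$ and every $n$.*
4. *$\mathfrak R_n(\mathcal C;0,\infty)\to0$ as $n\to\infty$.*
5. *$\inf_{n\ge1,\ 0<\epsilon\le1}\ \epsilon^{-2}\,\mathfrak R_n(\mathcal C;0,\epsilon)=0$.*

The implication from 5 to 3 rules out intermediate behavior. If some algorithm achieves $o(\epsilon^2)$ for a constant effect, even along one sequence of accuracies and with unlimited data, then baselines are unnecessary for every class of effects.

**Remark 1.** Nondegeneracy excludes statistics whose effect reveals the baseline. For example, $(\mathbb EY,e^{\mathbb EY})$ is collapsible only because any nonzero effect determines both means.

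The positive direction follows from a guarantee that also covers observational data and misspecified classes.

**Theorem 2 (Doubly Robust Oracle Inequality).** *Let $\kappa$ be a generalized cumulant satisfying Assumption 1. For any covariate distribution and $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\|\hat\theta-\theta^*\|\lesssim\min_{f\in\mathcal G}\|f-\theta^*\|+\sqrt{\frac{\log(|\mathcal G|/\delta)}n}+\mathcal E.$$

We next give sharp rates. Say that $\kappa$ has a *quadratic remainder* if there is a bounded measurable function $\ell_F(y)$ with
$$|\kappa(G)-\kappa(F)-\mathbb E_G\ell_F(Y)|\lesssim\|G-F\|_{\mathcal D}^2\qquad(F,G\in\mathcal D).$$
This is the property behind the pseudo-outcomes of Kallus and Oprescu.

**Theorem 3 (Minimax Rates).** *Suppose Assumption 1 holds. Let $\mathcal F$ be a Hölder ball of smoothness $\beta>0$ containing $\mathcal C$. For $\epsilon_e,\epsilon\in[0,1]$, put $r=\min\{n^{-\beta/(2\beta+d)},\epsilon\}$.*

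*(a) If $\kappa$ is a generalized cumulant, then $\mathfrak R_n(\mathcal F;\epsilon_e,\epsilon)\asymp r+\epsilon_e\epsilon$.*

*(b) Otherwise, $\mathfrak R_n(\mathcal F;\epsilon_e,\epsilon)\gtrsim r+\epsilon_e\epsilon+\epsilon^2$. This rate is attained whenever $\kappa$ has a quadratic remainder.*

**Remark 2.** Theorem 2 is agnostic up to a constant factor. Recovering the exact best approximation of a misspecified effect is harder. If $\kappa$ is not affine and $\theta^*$ is unrestricted, estimating $\mathbb E\theta^*(X)$ costs order $\epsilon^2$ even in an experiment (Appendix A.4). For nonlinear generalized cumulants, it is the simplicity of the effect that removes this term.

The variance effect becomes learnable once the mean effect is also simple. One might hope that some auxiliary effects do the same for a quantile or a coherent risk measure. None do, even if we drop Assumption 1 for them.

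**Theorem 4 (Auxiliary Effects Do Not Help).** *Let $R$ be a quantile at level $\tau\in(0,1)$, or a continuous, law-invariant coherent risk measure other than the mean. Let $h:\mathcal D_\infty\to\mathbb R^m$, $m\ge0$, be continuous in the supremum norm. There are $B,c>0$ with the following property. For every $n$, every estimator of the CDTE of $R$ has expected error at least $c$ in some experiment with $e^*=1/2$, outcome laws in $\mathcal D_B$, and constant CDTEs for both $R$ and $h$.*

Appendix B lists all generalized cumulants with $k\le2$, and explains when they reduce to ordinary cumulants.

## 7 GUARANTEES FOR INFERENCE

Suppose $\theta^*(x)=\gamma^{*\top}\phi(x)=\sum_{l=1}^p\gamma_l^*\phi_l(x)$, where $\gamma_l^*\in\mathbb R^k$, the features are bounded, and $\mathbb E[\phi\phi^\top]$ is nonsingular. Define
$$S_n(\gamma)=\widehat{\mathbb E}_n\big[\phi(X)\{\exp(-\gamma^\top\phi(X))U_1-U_0\}\big]\in(\mathbb R^k)^p.$$
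Obtain $\tilde\gamma$ by applying Algorithm 1 to a minimal $n^{-1/2}$-net of the coefficients for which $\gamma^\top\phi$ takes values in $\Theta$. Let $\hat\gamma$ be the result of one Newton step for $S_n(\gamma)=0$ from $\tilde\gamma$.

**Theorem 5 (Asymptotic Normality).** *Let $\kappa$ be a generalized cumulant satisfying Assumption 1. Suppose that $\mathcal E=o_p(n^{-1/2})$, $\|\hat e-e^*\|=o_p(1)$, and $\|\hat m_a-\bar m_a\|=o_p(1)$ for some fixed, possibly incorrect, $\bar m_a$. Then $G=\mathbb E[\phi(X)\phi(X)^\top m_0(X)]$ is invertible as an operator on $(\mathbb R^k)^p$, and*
$$\sqrt n(\hat\gamma-\gamma^*)\rightsquigarrow\mathcal N(0,G^{-1}\Sigma G^{-\top}),$$
*where $\Sigma$ is the covariance of the summand of $S_n(\gamma^*)$ evaluated at $(e^*,\bar m)$.*

In an experiment, constant $\hat m_a$ satisfy these conditions. For any statistic that satisfies Assumption 1 and is not a generalized cumulant, Theorem 1 shows that root-$n$ risk requires $\epsilon=O(n^{-1/4})$.

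## 8 CONCLUDING REMARKS

Whether a distributional effect can be learned at its own complexity is decided by an algebraic property of the statistic. When baselines are hard to estimate, effects on cumulants, entropic risk, or tail frequency and severity keep the robustness of the CATE. When the question requires a quantile or a continuous coherent risk measure other than the mean, some knowledge of the baselines is unavoidable. Appendix C describes the limits of these results.

## A PROOFS OF MAIN THEOREMS

### A.1 Preliminary Lemmas

A *character* is a unital homomorphism of real algebras $\chi:\mathbb A\to\mathbb C$. An element of $\mathbb A$ is invertible exactly when no character vanishes on it, because the quotient by a maximal ideal is $\mathbb R$ or $\mathbb C$.

**Lemma 1.** *Let $\kappa$ be a generalized cumulant satisfying Assumption 1. For each character $\chi$, the set $\chi(M)$ lies in an open half-plane whose boundary contains $0$. Moreover, uniformly over $s,t\in\Theta$ and $m\in M$,*
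$$|(\exp s-\exp t)m|\asymp|s-t|.$$

*Proof.* The set $M$ is the closure of $\{\mathbb E_Fu:F\in\mathcal D\}$, so it is convex, and it consists of invertible elements. Thus $\chi(M)$ is compact and convex and misses $0$. This gives the half-plane.

That half-plane carries a continuous logarithm whose imaginary part ranges over an open interval of length $\pi$. Since $K$ is connected, $\chi(s)$ differs from this logarithm of $e^{\chi(s)}$ by a constant on $K$. Hence $|\operatorname{Im}\chi|<\pi$ on $\Theta$.

Let $H$ be the entire function $(e^z-1)/z$. Then
$$(\exp s-\exp t)m=\{m\exp(t)H(s-t)\}(s-t).$$
Since $|\operatorname{Im}\chi(s-t)|<2\pi$, no character vanishes on $H(s-t)$. The factor in braces is therefore invertible. It and its inverse are bounded by compactness. ∎

A *type* is a triple $(e,F_0,F_1)$. It specifies a law for $(A,Y)$ and has effect $\kappa(F_1)-\kappa(F_0)$. *Pooling* two types with weights $p$ and $1-p$ means mixing their laws of $(A,Y)$. By convexity of $\mathcal D$, the result is again a type.

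**Lemma 2.** *Suppose two types have the same effect $\theta$ and their pooled type has effect $\bar\theta$. Consider the models in which every $x$ has one of the two types, together with the model in which every $x$ has the pooled type. For every $n$, any learner given the pooled type as its pilot has expected error at least $|\theta-\bar\theta|/4$ in one of these models. The same holds coordinate by coordinate.*

*Proof.* Divide $[0,1]^d$ into $J\ge n^2$ cells of equal volume. Assign the two types to cells independently with probabilities $p$ and $1-p$. With probability at least $1/2$, the $X_i$ fall in distinct cells. Given such $X_i$, the data have the same law as under the pooled type. The two laws of the sample are therefore within total variation distance $1/2$. Since $\|\hat\theta-\theta\|+\|\hat\theta-\bar\theta\|\ge|\theta-\bar\theta|$, the two risks sum to at least $|\theta-\bar\theta|/2$. ∎

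**Lemma 3.** *Let $g:[0,1]\to\mathbb R^k$ be continuous and not affine. There is $c>0$ such that, for every large integer $N$, some $\alpha\in[1/N,1-1/N]$ satisfies*
$$|g(\alpha+1/N)+g(\alpha-1/N)-2g(\alpha)|\ge cN^{-2}.$$

*Proof.* Subtract the chord, and choose a coordinate and a sign. This gives a scalar function $\tilde g$ that vanishes at both endpoints and has maximum $D>0$. Let $\Delta$ be its largest absolute second difference on the grid $j/N$. The sequence $\tilde g(j/N)-\Delta j(N-j)/2$ is convex and vanishes at both ends, so it is nonpositive. For large $N$, this gives $D/2\le\Delta N^2/8$. ∎

### A.2 Proof of Theorem 1

Subtracting a constant from $\kappa$ affects none of the five statements, so assume $\kappa(F^\circ)=0$. Put $\Phi(z)=\kappa(F^z)$. By invariance of domain, the image of $\{|z|<1\}$ under $\Phi$ contains a ball $\{|s|<2\rho\}$. Let $\Psi$ be the inverse of $\Phi$ on that ball. It is Lipschitz. Consider the following property.

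**(S)** For every $c\in\mathbb R^k$, the map $F\mapsto\Psi(\kappa(F)-c)$ is affine along every segment of $\mathcal D$ on which $|\kappa-c|<2\rho$.

We prove $1\Rightarrow3\Rightarrow4\Rightarrow5\Rightarrow(\mathrm S)\Rightarrow1$ and $1\Rightarrow2\Rightarrow(\mathrm S)$.

**Step 1: the direct implications.** Applying Theorem 2 to a cover of $\mathcal F$ and integrating the tail bound gives $1\Rightarrow3$. The implications $3\Rightarrow4\Rightarrow5$ are immediate.

Statement 1 implies statement 2 because (1) is preserved by mixing and $\exp$ is injective on $\Theta$ by Lemma 1.

The pairs $(F,F^{\Psi(\kappa(F)-c)})$ all have effect $-c$. Under statement 2, so do their mixtures. Injectivity of $\Phi$ then gives (S).

**Step 2: $5\Rightarrow(\mathrm S)$.** Suppose (S) fails for some $c$ along a segment $(F_\alpha)_{\alpha\in[0,1]}$. Then $g(\alpha)=\Psi(\kappa(F_\alpha)-c)$ is Lipschitz and not affine. For large $N$, take $\alpha$ from Lemma 3 and consider the two types
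$$\big(\tfrac12,\ F_{\alpha\pm1/N},\ F^{g(\alpha\pm1/N)}\big).$$
Both have effect $-c$. Pooling them equally gives $(\tfrac12,F_\alpha,F^{\bar g})$, where $\bar g$ is the average of $g(\alpha\pm1/N)$. The pooled effect differs from $-c$ by
$$|\Phi(\bar g)-\Phi(g(\alpha))|\ge c_0|\bar g-g(\alpha)|\gtrsim N^{-2}.$$
All these outcome laws lie in one fixed finite-dimensional space. They are therefore within $O(1/N)$ of the pooled laws in $\|\cdot\|_{\mathcal D}$. Choose $N=\lceil C/\epsilon\rceil$ with $C$ large. Lemma 2 gives $\mathfrak R_n(\mathcal C;0,\epsilon)\gtrsim\epsilon^2$ for all $n$ and all $\epsilon\le1$, so statement 5 fails.

It remains to prove $(\mathrm S)\Rightarrow1$.

**Step 3: effects act by commuting affine maps.** Choose a ball $Z$ about $0$ on which $|\Phi|<\rho$. For $|s|<\rho$, property (S) shows that
$$z\mapsto\Psi(\Phi(z)+s)$$
agrees on $Z$ with an affine map $T_s$ of $\mathbb R^k$. The map $s\mapsto T_s$ is continuous, and $T_0=I$. For small $s,t,z$ we have $T_tz\in Z$, and hence $T_sT_tz=T_{s+t}z$. Affine maps that agree on an open set are equal, so $T_sT_t=T_{s+t}$ for small $s,t$.

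Regard $T_s$ as the matrix on $\mathbb R\oplus\mathbb R^k$ that sends $(1,z)$ to $(1,T_sz)$. For small $s$, define $L_s=\log T_s$ by the power series about $I$. These matrices commute, have zero first row, and satisfy $L_{s+t}=L_s+L_t$. By continuity, $s\mapsto L_s$ extends to a linear map on $\mathbb R^k$ with commuting values. For small $s$,
$$(1,\Psi(s))=e^{L_s}(1,0).$$
Write $L_s(1,0)=(0,Js)$, so that $\Psi(s)=Js+O(|s|^2)$. Since $|s|=|\Phi(\Psi(s))|\lesssim|\Psi(s)|$, the matrix $J$ is invertible. Replace $L_s$ by $P^{-1}L_sP$, where $P=\operatorname{diag}(1,J)$. Then
$$L_s(1,0)=(0,s),\qquad e^{L_s}(1,0)=(1,J^{-1}\Psi(s))\quad\text{for small }s.$$

**Step 4: the product.** Define a bilinear product by $L_s(0,t)=(0,st)$. Applying $L_sL_t=L_tL_s$ to $(1,0)$ gives $st=ts$. Applying it to $(0,r)$ gives $s(tr)=t(sr)$. Therefore
$$s(tr)=s(rt)=r(st)=(st)r,$$
so the product is associative. The matrix $L_s$ is multiplication by $s$ in $\mathbb A$. Consequently
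$$\exp s=\mathbf 1+J^{-1}\Psi(s)\qquad\text{for small }s.\tag{3}$$

**Step 5: extension to all of $\mathcal D$.** Take any segment $(F_\alpha)$ in $\mathcal D$, fix $\alpha_0$, and put $c=\kappa(F_{\alpha_0})$. By (3), for $\alpha$ near $\alpha_0$,
$$\exp\kappa(F_\alpha)=\exp(c)\{\mathbf 1+J^{-1}\Psi(\kappa(F_\alpha)-c)\}.$$
This is affine in $\alpha$ by (S). A locally affine function on an interval is affine, so $\exp\kappa$ is affine on $\mathcal D$. It is also $L_1$-Lipschitz.

By convexity, every element of the span of $\mathcal D-\mathcal D$ has the form $\lambda(F-G)$. Hence
$$\lambda(F-G)\mapsto\lambda\{\exp\kappa(F)-\exp\kappa(G)\}$$
is a well-defined, $L_1$-bounded linear map into $\mathbb R^k$. By Hahn–Banach and $L_1$ duality, it is integration against a bounded function $u_0$. Definition 1 holds with $u=\mathbf 1+u_0-\mathbb E_{F^\circ}u_0$. ∎

### A.3 Proof of Theorem 2

The definition of $w$ as a nearest point, together with Lemma 1, gives
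$$w(t,s)=-w(s,t),\qquad|w(s,t)|\asymp|s-t|,\qquad\langle w(s,t),(\exp s-\exp t)m\rangle\ge|w(s,t)|^2$$
for all $m\in M$. In particular, $T(g,f)=-T(f,g)$.

By (1), the conditional mean of $U_1-\frac12(\exp f+\exp g)U_0$ given $X$ is
$$\tfrac12(\exp f-\exp g)m_0+(\exp\theta^*-\exp f)m_0+b_1-\tfrac12(\exp f+\exp g)b_0.$$
Cauchy–Schwarz and (2) give
$$\mathbb E\,T(f,g)\ge c\|f-g\|^2-C\|f-g\|\big(\|f-\theta^*\|+\mathcal E\big).$$

Let $f^\circ\in\mathcal G$ be closest to $\theta^*$, and let $\Delta$ be the right-hand side in the theorem. Each summand of $T(f^\circ,g)$ is bounded in absolute value by $C|f^\circ(X)-g(X)|\le C'$. Apply Bernstein's inequality and a union bound over $g$, and absorb the terms linear in $\|f^\circ-g\|$. With probability at least $1-\delta$,
$$T(f^\circ,g)\ge c\|f^\circ-g\|^2-C\Delta^2\qquad\text{for all }g\in\mathcal G.$$
On this event, antisymmetry gives $\max_gT(g,f^\circ)\le C\Delta^2$. Therefore
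$$c\|f^\circ-\hat\theta\|^2-C\Delta^2\le T(f^\circ,\hat\theta)\le\max_gT(g,\hat\theta)\le\max_gT(g,f^\circ)\le C\Delta^2.$$
The triangle inequality completes the proof. ∎

### A.4 Proof of Theorem 3 and Remark 2

**Upper bounds.** The plug-in estimate has error $O(\epsilon)$, so we may assume $\epsilon\ge n^{-\beta/(2\beta+d)}$. The Hölder ball has $\log N(\mathcal F,\delta)\lesssim\delta^{-d/\beta}$, so $r_n(\mathcal F)\lesssim n^{-\beta/(2\beta+d)}$.

For (a), use Theorem 2 with $\hat m_a(x)=\exp\kappa(\hat F_{a,x})$. Cauchy–Schwarz gives $\mathcal E\lesssim\epsilon_e\epsilon$.

For (b), use the pseudo-outcome of Kallus and Oprescu,
$$\psi=\kappa(\hat F_{1,X})-\kappa(\hat F_{0,X})+\frac{2A-1}{\hat e_A(X)}\,\ell_{\hat F_{A,X}}(Y).$$
Up to sign, arm $a$ contributes conditional bias
$$(1-e_a^*/\hat e_a)\{\kappa(\hat F_{a,X})-\kappa(F_{a,X})\}+O(\|\hat F_{a,X}-F_{a,X}\|_{\mathcal D}^2),$$
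whose $L_2$ norm is $O(\epsilon_e\epsilon+\epsilon^2)$. The proof of Theorem 2 now applies to $T(f,g)=\widehat{\mathbb E}_n\langle f-g,\psi-(f+g)/2\rangle$.

**Lower bounds.** It suffices to obtain each term separately. Theorem 1 supplies $\epsilon^2$ in case (b).

For the product term, take the types $(\frac12\pm\eta,F^{\pm z},F^{\pm z})$, with $\eta=\epsilon_e/4$ and $|z|=c\epsilon$ for small $c$. Both have effect zero. Pooling them equally gives $(\frac12,F^{-2\eta z},F^{2\eta z})$, whose effect has norm at least $4c_0\eta|z|$. The pilot constraints hold, so Lemma 2 gives the term $\epsilon_e\epsilon$.

For the term $r$, divide $[0,1]^d$ into $J=\lceil n^{1/(2\beta+d)}\rceil^d$ equal cubes. Let the first coordinate of $\theta$ consist of one rescaled smooth bump of height $\pm cr$ in each cube, and let the other coordinates vanish. Set
$$e^*=\hat e=\tfrac12,\qquad F_{0,x}=\hat F_{a,x}=F^\circ,\qquad F_{1,x}=F^{\Psi(\theta(x))}.$$
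For small $c$, these instances are admissible and have effect $\theta$.

Nonnegativity of $F^z$ on the unit ball implies $|\sum_iz_iv_i|\le|z|F^\circ$ almost everywhere. Hence $\chi^2(F^z,F^{z'})\le2|z-z'|^2$ for $|z|,|z'|\le1/2$. Changing one sign therefore costs Kullback–Leibler divergence $O(nc^2r^2/J)=O(c^2)$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) shows that every estimator misses a constant fraction of the signs on average. Its $L_1$ risk, and hence its $L_2$ risk, is of order at least $r$. ∎

**Proof of Remark 2.** Apply Lemma 3 to $g(\alpha)=\kappa(F_\alpha)$ on a segment where $\kappa$ is not affine, with $N=\lceil C/\epsilon\rceil$. Use the types $(\frac12,F^\circ,F_{\alpha\pm1/N})$ with equal weights in the construction of Lemma 2, and let $J\to\infty$. The average effect converges in probability to the mean of the two types' effects. This differs from the pooled effect by order at least $N^{-2}$, while the total variation distance tends to zero. ∎

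### A.5 Proof of Theorem 4

We use two facts about $R$. First, the quantile functions of $F,G\in\mathcal D_B$ differ by at most $B\|F-G\|_1$ uniformly, so
$$|R(F)-R(G)|\le B\|F-G\|_1.\tag{4}$$
Second, a continuous, law-invariant coherent risk measure is nondecreasing in both the stochastic order and the convex order (Föllmer and Schied, 2016, Section 4.5).

Call a bounded function $v$ with $\int v=0$ *null* if $R(F+tv)=R(F)$ whenever both densities lie in $\mathcal D_\infty$. It suffices to check this for each $F$ and all small $t$. Null functions therefore form a linear space $\mathcal N$.

**Step 1: if the theorem fails, $\mathcal N$ has finite codimension.** Put $\kappa=(R,h)$, and suppose $\kappa(G)=\kappa(G')$. For any $H\in\mathcal D_\infty$, the types $(\frac12,G,G')$ and $(\frac12,H,H)$ both have effect zero. If the theorem fails, Lemma 2 forces
$$R(pG'+(1-p)H)=R(pG+(1-p)H)\qquad\text{for all }p\in(0,1).$$
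Every $F\in\mathcal D_\infty$ can be written as $pG+(1-p)H$ for all small $p$. Thus $R(F+p(G'-G))=R(F)$. Exchanging $G$ and $G'$ handles negative $p$, so $G'-G$ is null.

Now take any $(m+2)$-dimensional space of bounded functions with integral zero. The Borsuk–Ulam theorem, applied to a small sphere in it, gives $v\ne0$ with $\kappa(1+v)=\kappa(1-v)$. This $v$ is null. Hence $\mathcal N$ has finite codimension.

**Step 2: quantiles.** Every $q\in(0,1)$ is the $\tau$-quantile of some $F\in\mathcal D_\infty$. A null $v$ therefore has $\int_0^qv=0$ for all $q$. So $\mathcal N=\{0\}$, a contradiction. From now on, $R$ is coherent.

**Step 3: $R$ depends on finitely many polynomial moments.** Suppose $v_j\in\mathcal N$ converge in $L_1$ to a bounded $v$. For $F\in\mathcal D_B$ and $t$ small depending on $j$, (4) gives
$$|R(F+tv)-R(F)|=|R(F+tv)-R(F+tv_j)|\le2B|t|\,\|v-v_j\|_1.$$
The derivative of $R$ along $v$ thus vanishes everywhere, and $v$ is null. So $\mathcal N$ is $L_1$-closed among bounded functions. Being of finite codimension, it is the annihilator of a finite-dimensional space $W$ of bounded functions.

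Define null functions on any compact interval $I$ in the same way. By translation and scale equivariance of $R$, they form the annihilator of $W_I$, the affine copy of $W$ on $I$. If $I\subset[0,1]$ and $v\in\mathcal N$ is supported in $I$, then $v$ is null on $I$. To see this, mix both densities with the uniform law on $[0,1]$, let its weight tend to zero, and use continuity. Hence $W_I\subset W|_I$, and comparing dimensions gives equality. In other words,
$$w\in W\ \Longrightarrow\ w(a+b\,\cdot)\in W\qquad(0\le a<a+b\le1).$$

Averaging over $a\in(0,1-b)$ against a smooth, compactly supported density produces smooth members of $W$. These tend to $w$ in $L_1$ as $b\to1$. Since $W$ is finite-dimensional, all its members are smooth. Differentiating in $a$ and $b$ shows that $W$ is invariant under $D=d/dy$ and $E=y\,d/dy$. From $DE-ED=D$ we obtain
$$\operatorname{tr}D^i=\operatorname{tr}\{D^{i-1}(DE-ED)\}=0\qquad(i\ge1).$$
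So $D$ is nilpotent on $W$, and $W$ consists of polynomials of degree at most some $j\ge1$. The same is true of every $W_I$. By the mixing argument above, there is a single function $g$ such that
$$R(F)=g(\mathbb E_FY,\dots,\mathbb E_FY^j)$$
for every bounded, compactly supported density $F$.

**Step 4: only the mean matters.** The moment vectors of $\mathcal D_\infty$ form an open convex set, on which $g$ is locally Lipschitz by (4). Fix a point of differentiability and put $P(y)=\sum_i(\partial_ig)y^i$.

For any $T>1$, this moment vector is attained by a density $G$ on $[-T,T]$ that is bounded above and away from zero. Indeed, add a little uniform mass and correct the moments by a small polynomial on $[0,1]$. Let $\xi\ge0$ be smooth with compact support in $(-T,T)$. For small $t>0$, the density $G-t\xi'$ dominates $G$ stochastically, and $G+t\xi''$ dominates it in convex order. Differentiating in $t$ gives $\int P'\xi\ge0$ and $\int P''\xi\ge0$.

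Thus $P'$ is a nonnegative, nondecreasing polynomial on $\mathbb R$, so it is constant. By Rademacher's theorem, $\partial_ig=0$ almost everywhere for $i\ge2$. Hence $R$ depends only on the mean on $\mathcal D_\infty$. Approximating a point mass by densities with the same mean gives $R(F)=\mathbb E_FY$ there. Continuity and equivariance extend this to all bounded outcomes, a contradiction. ∎

### A.6 Proof of Theorem 5

View $G$ as a $p\times p$ matrix over $\mathbb A$. For each character $\chi$, Lemma 1 gives $\omega\in\mathbb C$ with $\operatorname{Re}(\omega\chi(m))>0$ on $M$. For nonzero $z\in\mathbb C^p$,
$$\operatorname{Re}\{\omega\,\bar z^\top\chi(G)z\}=\mathbb E\big[|z^\top\phi(X)|^2\operatorname{Re}(\omega\chi(m_0(X)))\big]>0.$$
So no character vanishes on $\det G$. Hence $G$ is invertible over $\mathbb A$, and it acts bijectively on $(\mathbb R^k)^p$ because $\mathbb R^k$ is an ideal.

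Theorem 2 gives $|\tilde\gamma-\gamma^*|=O_p(\sqrt{\log n/n})$. The second derivatives of $S_n$ are uniformly bounded near $\gamma^*$. By (1), (2) and Chebyshev's inequality, $DS_n(\tilde\gamma)=-G+o_p(1)$. Taylor expansion then yields
$$\hat\gamma-\gamma^*=(G^{-1}+o_p(1))S_n(\gamma^*)+O_p(\log n/n).$$

Let $\bar S_n$ be $S_n(\gamma^*)$ evaluated at $(e^*,\bar m)$. Its summands are bounded, independent and centered. Given the nuisance estimates, $S_n(\gamma^*)-\bar S_n$ has mean $O(\mathcal E)$ and variance $o_p(1/n)$. It is therefore $o_p(n^{-1/2})$, and the central limit theorem finishes the proof. ∎

## B APPLICATIONS OF THEOREM 1

### B.1 All Solutions in Dimensions One and Two

**Corollary 1.** *Under Assumption 1, and up to an invertible affine change of coordinates, the generalized cumulants with $k=1$ are $\mathbb Eu$ and $\log\mathbb Eu$. With $k=2$, they are pairs of these, together with*
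$$\big(\mathbb Eu,\ \mathbb Ev-(\mathbb Eu)^2\big),\qquad\big(\log\mathbb Eu,\ \mathbb Ev/\mathbb Eu\big),\qquad\big(\log|\mathbb E(u+iv)|,\ \arg\mathbb E(u+iv)\big).$$
*Here $u$ and $v$ are bounded real functions of $Y$.*

*Proof.* A finite-dimensional commutative algebra is a direct sum of a nilpotent algebra and local unital algebras. In dimension one, this leaves the zero product and $\mathbb R$. In dimension two, the indecomposable possibilities are $\zeta\mathbb R[\zeta]/(\zeta^3)$, $\mathbb R[\zeta]/(\zeta^2)$ and $\mathbb C$. Taking the logarithm in each gives the list. ∎

### B.2 Measures of Location and Spread

Measures of location equal $y$ at the point mass $\delta_y$, and measures of spread vanish there. Among such statistics, the only solutions come from the cumulant generating function $K_F(z)=\log\mathbb E_Fe^{zY}$.

**Corollary 2.** *Let $\kappa$ be weakly continuous on the distributions on $[0,1]$, with $\kappa(\delta_y)=ya$ for a fixed $a\in\mathbb R^k$. Suppose that, for all large $B$, it satisfies Assumption 1 and the equivalent conditions of Theorem 1 on $\mathcal D_B$. Then:*

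*(a) each coordinate is a fixed linear combination of real and imaginary parts of finitely many $K_F^{(j)}(z_i)$, with $j\ge0$ and $z_i\in\mathbb C$;*

*(b) any coordinate that is homogeneous under rescaling of $Y$ is a multiple of an ordinary cumulant;*

*(c) if $k=1$ and $a=1$, then $\kappa$ is the mean or an entropic risk.*

*Proof.* We first show that the product is unique. Temporarily normalize $\kappa(F^\circ)=0$. Any valid product satisfies $\exp s=\mathbf 1+H\Psi(s)$ near zero for an invertible matrix $H$. Comparing first-order terms for two valid products shows that their matrices agree. Comparing second-order terms shows that their squares agree, so the products agree by polarization.

One product therefore serves all $B$, and $\exp\kappa$ is affine on $\mathcal D_\infty$. By weak continuity, it is affine on all distributions on $[0,1]$, and
$$\exp\kappa(F)=m(F):=\mathbb E_F\exp(Ya).$$
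This proves (c).

Differentiating along the segment from $\delta_0$ to $F$ gives
$$\kappa(F)=\int_0^1\{\mathbf 1+t(m(F)-\mathbf 1)\}^{-1}(m(F)-\mathbf 1)\,dt,$$
which lies in the unital subalgebra generated by $a$. After complexification, that subalgebra is a product of algebras $\mathbb C[\zeta]/(\zeta^{n_i})$, with $a$ represented by $z_i+\zeta$. In each factor, the integral is the Taylor polynomial of $K_F$ at $z_i$. This proves (a).

For small $b>0$, the statistic of $bY$ is $\sum_{j\ge1}c_j(F)b^ja^j/j!$, where $c_j$ is the $j$th cumulant. Homogeneity selects a single power of $b$, proving (b). ∎

For example, the first four cumulants can be learned without baselines. Replacing the variance by the standard deviation, or the fourth cumulant by the fourth central moment, destroys this property.

### B.3 Quantiles, Super-Quantiles, and $f$-Risks

**Corollary 3.** *For $B\ge3$, the minimax rate in Theorem 3 is $r+\epsilon_e\epsilon+\epsilon^2$ for super-quantiles on $\mathcal D_B$. The same holds for quantiles on the $B$-Lipschitz densities in $\mathcal D_B$, with $\|\cdot\|_{\mathcal D}$ the supremum norm. For every continuous, law-invariant coherent risk measure other than the mean, the lower bound holds on $\mathcal D_B$ once $B$ is large enough.*

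The last statement covers $f$-risks with superlinear $f$, including entropic value-at-risk. Their feasible likelihood ratios are uniformly integrable, which gives continuity.

*Proof.* The Lipschitz condition is (4). For nondegeneracy, use the densities $1+\alpha(2y-1)$ with $|\alpha|\le1/2$. Their quantile functions satisfy $\partial_\alpha Q_\alpha(v)\gtrsim v(1-v)$, which settles the quantile.

For a coherent $R$, let $V$ be uniform on $[0,1]$. The function $\lambda\mapsto R(Q_\alpha(V)+\lambda V(1-V))$ is convex. At $0$, it is at least $\mathbb EQ_\alpha(V)\ge5/12$. At $-\Lambda$, it is at most $R((1-\Lambda V(1-V))_+)$, which is at most $1/4$ for large $\Lambda$ by continuity. Its slope for $\lambda>0$ is therefore at least $1/(6\Lambda)$. Monotonicity now gives nondegeneracy. Theorem 4 with $m=0$ and Theorem 1 show that $R$ is not a generalized cumulant for large $B$.

For quantiles and super-quantiles, any $B\ge3$ suffices. By Corollary 1, the derivatives of a scalar generalized cumulant at different distributions are proportional. At a distribution with quantile $q$, the derivatives of these two statistics are nonzero multiples of $\mathbb I[y\le q]$ and $(y-q)_+$, modulo constants. These are not proportional for different $q$.

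Finally, both have quadratic remainders. For the super-quantile $\mu$, take $\ell_F(y)=q_F+(y-q_F)_+/(1-\tau)-\mu(F)$. The remainder is at most $B(q_F-q_G)^2/(2(1-\tau))$. For the quantile, take $\ell_F(y)=(\tau-\mathbb I[y\le q_F])/f(q_F)$, where $f$ is the density of $F$. The remainder is $O\big(|q_F-q_G|\,(\|F-G\|_\infty+|q_F-q_G|)\big)$. Apply (4) and Theorem 3. ∎

## C PRACTICAL CONSIDERATIONS AND LIMITATIONS

The positive results require the whole effect vector to be simple or well approximated by the chosen class. A simple variance effect accompanied by an arbitrary mean effect is not enough. Constants may deteriorate for high-order cumulants and rare tails, and we have not studied finite-sample performance. Algorithm 1 can be computationally expensive, although Section 5.2 avoids it for ordinary cumulants.

The lower bounds assume only that the baselines are known to a given accuracy. Further structure, such as smoothness in the covariates, may permit higher-order corrections. Finally, Theorem 1 concerns differences of finite-dimensional statistics. It does not classify function-valued effects or contrasts of another form, such as the quantile comparator.
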